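# Simulating Per-Step Rewards from Aggregate Feedback: Tight Exchange Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that receives one label per trajectory seems to know far less than one that receives a label at every step. We show that in tabular MDPs the first can simulate the second. We construct polynomial-time wrappers that consume aggregate labels and hand a reinforcement learning algorithm independent Gaussian per-step rewards, correct up to potential shaping, after polynomially many visits to each transition. The law of the algorithm's entire run is preserved, and no coverage assumption or knowledge of the dynamics is needed. At equal noise, the $H$ step labels of an episode cost $1+\varepsilon$ aggregate labels for a one-batch algorithm, $O(B)$ for an algorithm with $B$ batches, and $O(H)$ for a fully adaptive algorithm. The first and last rates are optimal, as is the second for $B\le\sqrt H$. The extra episodes increase regret only in proportion to these rates. If every state holds with probability at least $p$ and policies are stationary between reports, the rate falls to $(1+\varepsilon)/p$, with no shaping and no extra interaction.

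## 1 Introduction

A monthly revenue figure, an exam score, or a verdict on a completed task summarizes many decisions in one number. Most of reinforcement learning theory instead assumes a reward observation for each decision. Guarantees for aggregate feedback have therefore been rebuilt one at a time: regret bounds for trajectory and segment labels (Efroni et al., 2021; Du et al., 2025), minimax rates (Zhang et al., 2025), gap-dependent rates (Ito et al., 2025), and offline guarantees (Ren & Xie, 2026).

The closest general reduction is that of Jia et al. (2025). They fit a reward model to outcome labels and pass its predictions to an offline algorithm. Their result allows general reward classes, but adds an error proportional to $H^{3/2}$ and to the square root of an all-policy coverage coefficient. They leave the removal of horizon factors open. Imputed rewards also share one estimation error, so they cannot stand in for independent observations in an interactive algorithm.

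Our starting point is a lemma in the analysis of TrustMix (Anonymous, 2026). That method decides locally how far to trust surrogate rewards, although local errors are never observed. The lemma shows that, when states have a positive holding probability, the Gram matrix of aggregate counts dominates a multiple of the diagonal matrix of visit counts. The latter is the information matrix of per-step feedback. This raises a stronger question than the one the lemma was used for: can the missing local observations themselves be generated?

For fixed Gaussian designs, matrix domination implies that one experiment can simulate another (Hansen & Torgersen, 1974). Three obstacles remain. The design reacts to the simulated labels. Domination can fail on the trajectories that the algorithm chooses. Extra trajectories that restore it may incur large regret.

We make three contributions. First, we give an *information bank* that turns matrix domination into exact simulation under adaptive data collection. Second, we show how to fund the bank in every episodic MDP while controlling regret, and we prove lower bounds on the number of labels required. Third, we show that holding probabilities fund it with no extra interaction, including in continuing tasks.

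## 2 Problem Setup

**Aggregate feedback.** States lie in finite layers $\mathcal S_0,\dots,\mathcal S_H$, with $\mathcal S_0=\{s_0\}$ and $\mathcal S_H=\{s_H\}$. An *edge* $e=(s,a,s')$ joins consecutive layers. A known set of $d\ge2$ edges contains all possible transitions. The kernel $P$ and reward $r^\star\in\mathbb R^d$ are unknown. For a trajectory $\tau=(e_1,\dots,e_H)$ with count vector $x$, write $f(\tau)=x^\top f$. Its aggregate label is
$$y=r^\star(\tau)+\omega .$$
Unless stated otherwise, $\omega$ is independent $\mathcal N(0,\sigma^2)$ noise and $\sigma$ is known.

The *shaping space* $\mathcal G$ consists of the vectors $g(s,a,s')=\phi(s')-\phi(s)$ with $\phi(s_0)=\phi(s_H)=0$ (Ng et al., 1999). Adding $g$ to $r^\star$ changes no trajectory's return. It thus affects no policy value and is invisible to aggregate labels.

**Per-step feedback.** An algorithm plays $K$ episodes. Before each one it chooses a policy, which may be randomized and depend on the trajectory so far. Under *$(\rho^2,m)$ per-step feedback*, each visit to an edge after its $m$th visit is labeled. If the $t$th labeled visit is to $e_t$, its label is
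$$Z_t=r^\star(e_t)+\rho\,\xi_t,\qquad \xi_t\ \text{i.i.d. }\mathcal N(0,1).$$
Labels are delivered between episodes. A *$B$-batch* algorithm requests at most $B$ deliveries, at times it may choose adaptively.

We fix the shaping by a convention. Call visit $t$ *free* if the functional $g\mapsto g(e_t)$ on $\mathcal G$ is outside the span of the earlier ones. The *normalized* labels are $Z_t^\circ=Z_t+g(e_t)$, where one $g\in\mathcal G$ is chosen to make $Z^\circ$ vanish at all free visits. The value $Z^\circ_t$ is uniquely determined by the first $t$ visits and labels. The convention costs nothing for guarantees that are unaffected by shaping.

**Proposition 1 (Normalization).** *Fix an algorithm $\mathsf A$, $K$, $r_{\max}$, and $\delta>0$. There is a random $g\in\mathcal G$, drawn independently before the run, with the following property whenever $\|r^\star\|_\infty\le r_{\max}$. The run of $\mathsf A$ on the labels $Z_t^\circ+g(e_t)$ is within total variation $\delta$ of its run under ordinary per-step feedback with reward $r^\star+g$.*

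For example, any guarantee proved for all rewards with trajectory returns in $[0,1]$ survives normalization. Appendix A.1 also treats algorithms that need bounded per-step rewards.

**Simulation.** A *wrapper* runs the algorithm's episodes, may run extra ones, and supplies labels on request. It sees a policy only after the algorithm has chosen it. It *$(\rho^2,m,\delta)$-simulates* the algorithm if, for every $P$ and $r^\star$, the joint law of the algorithm's trajectories, labels, and outputs is within total variation $\delta$ of their law under normalized $(\rho^2,m)$ per-step feedback.

If the wrapper uses $Q$ aggregate labels, its *exchange rate* is
$$\frac QK\cdot\frac{\rho^2}{\sigma^2}.$$
This is the price, in aggregate labels, of one episode of equally noisy step labels.

## 3 Method

Let $N(e)$ count the algorithm's own visits to $e$. For any weights $N\ge0$, define
$$\mathcal I_N(f)=\min_{g\in\mathcal G}\sum_eN(e)\,\big(f(e)+g(e)\big)^2. \tag{1}$$
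We identify this positive semidefinite quadratic form with its matrix. It is monotone and homogeneous in $N$, and it measures the information that step labels carry modulo shaping.

### 3.1 The Information Bank

**Deposits and withdrawals.** The bank stores a pair $(\Lambda,b)$, initially zero. A *deposit* adds a pair $(\Gamma,b')$ with $b'\sim\mathcal N(\Gamma r^\star,\sigma^2\Gamma)$, conditionally on $\Gamma$ and the past. One aggregate label gives the deposit $(xx^\top,xy)$.

A *withdrawal* in a direction $v$ requires $vv^\top\preceq\Lambda$. It draws a fresh $\zeta\sim\mathcal N(0,1)$ and sets
$$W=v^\top\Lambda^+b+\sigma\sqrt{1-v^\top\Lambda^+v}\;\zeta,\qquad (\Lambda,b)\leftarrow(\Lambda-vv^\top,\ b-vW). \tag{2}$$
This is a form of Gaussian data fission (Leiner et al., 2021). Chandak et al. (2026) use a related split of offline bandit data. What matters here is that $W$ is independent of what stays in the bank, so decisions based on $W$ do not bias later withdrawals.

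**Producing labels.** We use recursive residuals (Brown et al., 1975). Let $\mathcal V_t=\{(g(e_1),\dots,g(e_t)):g\in\mathcal G\}$. At a free visit, $\mathcal V_t=\mathcal V_{t-1}\times\mathbb R$ and the wrapper outputs $0$.

At any other visit, $\mathcal V_t$ is a hyperplane in $\mathcal V_{t-1}\times\mathbb R$ that projects onto $\mathcal V_{t-1}$. Let $u_t$ be its unit normal in that space with positive last coordinate, and put $v_t=\sum_{i\le t}u_{t,i}\mathbf 1_{e_i}\in\mathbb R^d$. The wrapper withdraws $W$ in the direction $(\sigma/\rho)v_t$ and outputs the solution $Z_t^\circ$ of
$$\langle u_t,Z^\circ_{1:t}\rangle=(\rho/\sigma)W.$$
If a withdrawal is ever impossible, it outputs zeros from then on.

**Proposition 2 (Solvency implies simulation).** *Suppose the extra episodes and deposit matrices are chosen using only trajectories, the algorithm's policies, delivered labels, and fresh randomness. Suppose that with probability at least $1-\delta$, at every delivery,*
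$$\sum_{\text{deposits so far}}\Gamma\ \succeq\ \frac{\sigma^2}{\rho^2}\,\mathcal I_{(N-m)_+}. \tag{3}$$
*Then the wrapper $(\rho^2,m,\delta)$-simulates the algorithm.*

### 3.2 Funding the Bank

**Replay.** Suppose a delivery is requested after $k$ episodes. The wrapper forms the Markov policy $\widehat\pi(a\mid s)=N(s,a)/N(s)$, arbitrary at unvisited states, as in the classical construction of Derman & Strauch (1966). It runs $\lceil(1+\varepsilon)k\rceil$ episodes of $\widehat\pi$. It discards those that use rare edges, as specified in Appendix A.3, and deposits the remaining labels.

**Splicing.** Replay is too expensive to repeat after every episode. For fully adaptive algorithms we instead complete partial trajectories by rollouts, an idea used to construct process rewards by Wang et al. (2024). A fixed rollout policy could incur linear regret, so we borrow rollouts from the algorithm's recent past.

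For each inner state $s$, let *epoch* $j\ge0$ consist of the algorithm's visits numbered $2^j,\dots,2^{j+1}-1$. The *continuation* of a visit is that episode's policy, given the history up to the visit. For $j\ge1$, *reference $j$* at $s$ follows the continuation of a uniformly chosen visit from epoch $j-1$. References $-1$ and $0$ act uniformly at random.

Let $j_k(s)$ be the epoch that a visit to $s$ in episode $k$ would belong to. A *splice* draws $h$ uniformly from $\{1,\dots,H\}$ and follows the algorithm's current policy for $h$ steps, reaching a state $s$. It finishes with reference $j_k(s)$ or $j_k(s)-1$, each with probability one half. The wrapper runs $n$ independent splices per episode and deposits their labels.

## 4 Theoretical Analysis

We determine how many labels simulation requires and how much the extra episodes cost. A *cost* is any $c\in\mathbb R_{\ge0}^d$, unknown to the wrapper, and $c_{\max}=\max_\tau c(\tau)$. For $c(s,a,s')=V^\star(s)-Q^\star(s,a)$, expected cost equals expected regret. Throughout, $\varepsilon,\delta\in(0,1)$. Proofs appear in Appendix A.

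**Theorem 1 (Batched algorithms).** *There is $m=O(dH^2\varepsilon^{-2}\log(dK/\delta))$ for which the following hold.*

*(a) Replay $(\sigma^2,m,\delta)$-simulates every algorithm, using $\lceil(1+\varepsilon)k\rceil$ labels for a delivery after $k$ episodes. With probability at least $1-\delta$, for every cost and every delivery, the replayed episodes have conditional expected cost at most*
$$(1+2\varepsilon)\sum_{i\le k}c(\tau_i)+8m\,c_{\max}.$$

*(b) Suppose only that the noise law depends on the trajectory alone and has mean zero, variance at most $\sigma^2$, and fourth moment at most $\kappa\sigma^4$, with $\kappa\ge1$ known. With smoothed deposits, (a) holds for $B$-batch algorithms after adding $O(\kappa^2B^2d^3H/(\varepsilon^3\delta^2))$ to $m$.*

*(c) If a one-batch algorithm collects all episodes with one Markov policy, their own Gaussian labels give a $((1+\varepsilon)\sigma^2,3m,\delta)$-simulation with no extra episodes.*

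**Interpretation.** Part (c) turns $K$ aggregate labels into at least $HK-3dm$ step labels with almost the same noise. No horizon factor or coverage coefficient multiplies the sample size. Part (b) includes binary success labels, with $\sigma^2=1/4$. With $B$ batches the rate is at most $(1+\varepsilon)B+B/K$. It is at most $2(1+\varepsilon)+B/K$ if the number of episodes doubles between deliveries.

**Theorem 2 (Fully adaptive algorithms).** *For every $n\ge1$, splicing $(4096H\sigma^2/n,\ m,\ \delta)$-simulates every algorithm, with $m=O(dH^2\log d+H\log(1/\delta))$. It uses $nK$ labels, and for every cost,*
$$\mathbb E[\text{total cost of the splices}]\le4n\,\mathbb E\sum_{k\le K}c(\tau_k)+2nd\,c_{\max}.$$

**Interpretation.** With $n=1$, any algorithm runs on aggregate feedback at step variance $O(H\sigma^2)$. Total regret is at most five times its own, plus a term independent of $K$. This holds instance by instance, so it applies to logarithmic regret bounds and to bounds that exploit accurate surrogates.

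**Theorem 3 (Lower bounds).** *There is a universal $c_0>0$ such that the following hold for $\delta\le1/10$.*

*(a) For each $H\ge4$ there are a known deterministic MDP of horizon $H$ and an integer $R\le H^6$ with this property. For every $m$ and $n\ge\max\{m,1\}$, some algorithm with $K=3R(n+m)$ episodes forces every $(\rho^2,m,\delta)$-simulation to have expected exchange rate at least $c_0H$ for some $r^\star$.*

*(b) For $B\ge4$ and $H\ge10$, the same holds with a $B$-batch algorithm and rate $c_0\min\{B,\sqrt H\}$.*

*(c) For one-batch algorithms and a fixed label budget, the exchange rate is at least $1-o(1)$ as $\delta\to0$ and $m/K\to0$.*

**Interpretation.** The MDPs do not depend on $K$, so no threshold $m=o(K)$ avoids these bounds. The factor $H$ is the price of *prompt* labels: it disappears when the algorithm can wait until the end.

**Holding probabilities.** Finally, consider the dynamics assumed by TrustMix. The kernel is stationary, $P(s\mid s,a)\ge p$ for a known $p\in(0,1)$, and rewards are indexed by the $d=|\mathcal S||\mathcal A|$ state–action pairs. Time is divided into blocks of at most $H$ steps, each with one aggregate label. Before each block the algorithm chooses its length and a deterministic map $\mathcal S\to\mathcal A$. Resets between blocks are allowed but not required. Pairs now play the role of edges, and we set $\mathcal G=\{0\}$, so there is no normalization.

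**Theorem 4 (Simulation without extra interaction).** *In this setting, depositing the observed labels gives a $\big(\sigma^2/((1-\varepsilon)p),\,m,\,\delta\big)$-simulation of the entire infinite run, with*
$$m=O\!\left(\frac{dH^3(d+\log(1/\delta))}{\varepsilon^2p}\right).$$
*Each step label can be delivered immediately, before its block's report arrives. Conversely, for $p\le1/2$, a wrapper that takes no extra steps needs, in the worst case,*
$$\rho^2\ge\frac{(1-o(1))\,\sigma^2}{p/(1-p)+1/H}$$
*as $\delta\to0$ and $m/K\to0$, where $K$ is the number of blocks.*

**Interpretation.** The simulated labels have mean $r^\star(s,a)$ itself. Hence, with probability at least $1-2\delta$, throughout a run of $T$ steps, the average label at every pair with $N(s,a)>m$ has error at most
$$\sigma\sqrt{\frac{2\log(2dT/\delta)}{(1-\varepsilon)\,p\,(N(s,a)-m)}}.$$
For a fixed ridge penalty, the local radius proved for TrustMix is larger by a factor of order $H\sqrt d$, up to logarithms, once $N(s,a)\ge2m$. Any rule that compares surrogates with local reward observations can now be run on aggregate labels.

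## 5 Limitations

The results concern finite MDPs with additive mean rewards. The thresholds $m$ are polynomial but large, and we do not claim they are optimal. A guarantee transfers only if it tolerates $m$ unlabeled visits per edge, or after a warm-up that supplies them.

Theorems 2 and 4 require Gaussian noise of known variance. The parameter $\sigma^2$ is the variance of the aggregate label, which itself grows with $H$ if that label sums independent step noises.

Theorem 3 limits black-box simulation, and a particular objective may be cheaper. The optimal rate for $\sqrt H<B\le H^6$ batches is not determined.

## 6 Conclusion

In tabular problems, aggregate labels can be converted into the per-step observations that standard algorithms expect. The conversion costs one label per episode when the algorithm can wait and order $H$ when it cannot. Random holding times remove the price of promptness for policies that are stationary between reports.

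## A Proofs for Theoretical Analysis

### A.1 Proof of Proposition 1

Let $g$ be Gaussian on $\mathcal G$ with covariance $L^2I$. Fix a sequence of $K$ trajectories. This fixes the labeled edges and the evaluation map $M:g\mapsto(g(e_t))_t$.

In either experiment, the probability of this sequence together with labels in $dz$ has the form $w(z)\,\mu(dz)$. The factor $w(z)\in[0,1]$ collects transition and decision probabilities and is the same in both. The measure $\mu$ is the law of $Z+Mg$ in one experiment and of $Z^\circ+Mg$ in the other.

Now $Z^\circ=Z+Mg_Z$ for some $g_Z\in\mathcal G$ linear in $Z$. Conditioning on $Z$ shows that the two laws differ in total variation by at most $\mathbb E\|g_Z\|_2/L$. There are finitely many sequences, and the expectation is bounded uniformly over $\|r^\star\|_\infty\le r_{\max}$. A sufficiently large $L$ proves the claim. ∎

**Bounded rewards.** Suppose a warm-up has labeled every edge. Let $\bar Z$ and $\bar Z^\circ$ be the edgewise average labels. Choose $g\in\mathcal G$ minimizing $\|\bar Z^\circ+g\|_\infty$ and add it to all later labels. No later visit is free. These labels are therefore ordinary per-step feedback for $r^\star+g'$, where $g'\in\mathcal G$ is determined by the warm-up through $\bar Z+g'=\bar Z^\circ+g$. Minimality gives $\|\bar Z+g'\|_\infty\le\|\bar Z\|_\infty$, and hence
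$$\|r^\star+g'\|_\infty\le\|r^\star\|_\infty+2\|\bar Z-r^\star\|_\infty .$$

### A.2 Proof of Proposition 2

**The target law.** Under per-step feedback, define at each non-free visit
$$W_t=\langle u_t,Z_{1:t}\rangle=\langle u_t,Z^\circ_{1:t}\rangle .$$
Given the edges, the $W_t$ and the normalized labels determine each other recursively.

We claim that, given the history of trajectories and normalized labels, the projection of $\xi_{1:t}$ onto $\mathcal V_t$ is standard Gaussian on $\mathcal V_t$. If this holds at $t-1$, appending the fresh $\xi_t$ gives a standard Gaussian on $\mathcal V_{t-1}\times\mathbb R$. A free visit reveals nothing about it. A non-free visit reveals only its component along $u_t$, which is independent of its component in $\mathcal V_t$. New trajectories are generated from the history and fresh randomness, so they preserve the claim. It follows that, given the preceding history,
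$$W_t\sim\mathcal N(v_t^\top r^\star,\rho^2). \tag{4}$$

Padded with zeros, the vectors $u_i$ for non-free $i\le t$ form an orthonormal basis of $\mathcal V_t^\perp$. Thus $\sum_i(v_i^\top f)^2$ is the squared distance from $(f(e_i))_{i\le t}$ to $\mathcal V_t$. At a delivery this says
$$\sum_iv_iv_i^\top=\mathcal I_{(N-m)_+}.$$
Condition (3) therefore makes every withdrawal possible.

**The bank.** Call trajectories, policies, deposit matrices, and withdrawn values *public*. We show that, given the public history,
$$b\sim\mathcal N(\Lambda r^\star,\sigma^2\Lambda). \tag{5}$$
Deposits preserve (5), as do choices made from public information and fresh randomness.

At a withdrawal, $vv^\top\preceq\Lambda$ implies $\Lambda\Lambda^+v=v$ and $v^\top\Lambda^+v\le1$. By (2), $(W,b)$ is jointly Gaussian with
$$\mathbb EW=v^\top r^\star,\qquad\operatorname{Var}W=\sigma^2,\qquad\operatorname{Cov}(b,W)=\sigma^2v.$$
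Hence $b-vW$ is independent of $W$. It has mean $(\Lambda-vv^\top)r^\star$ and covariance $\sigma^2(\Lambda-vv^\top)$. This restores (5), and the rescaled answer has law (4).

Consider a modified run in which, from the first impossible withdrawal onward, answers are drawn directly from (4). It has exactly the target law. It agrees with the wrapper's run except with probability $\delta$. ∎

### A.3 Proof of Theorem 1

The first lemma is the classical martingale decomposition of return variance (see Sobel, 1982), expressed through (1).

**Lemma 1.** *Let $\nu(\tau)=\prod_hw(e_h)$ with $w\ge0$, and let $N^\nu(e)$ be the mass of the trajectories through $e$. Then $\sum_\tau\nu(\tau)f(\tau)^2\ge\mathcal I_{N^\nu}(f)$.*

*Proof.* We may assume $\nu$ is a probability measure. If $z(s)$ is the total weight of paths from $s$ to $s_H$, then $\nu$ is the Markov law with step probabilities $w(e)z(s')/z(s)$. Let $V(s)$ be the expected sum of $f$ from $s$ onward, and zero at states of zero mass.

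The variables $D_h=f(e_h)+V(s_h)-V(s_{h-1})$ are martingale differences, and $f(\tau)=V(s_0)+\sum_hD_h$. Take $\phi=V$ except that $\phi(s_0)=0$. The corresponding $g$ satisfies
$$\sum_h\mathbb E(f+g)(e_h)^2=V(s_0)^2+\sum_h\mathbb ED_h^2=\mathbb Ef(\tau)^2.\qquad∎$$

Set $\eta=\varepsilon/10$, $\iota=\log(8dK/\delta)$, $m_0=\lceil64H^2\iota/\eta^2\rceil$, and $m=dm_0$. Any larger $m_0$ also works.

**Removing rare edges.** After $k$ episodes, define
$$\nu(\tau)=k\prod_h\frac{N(e_h)}{N(s_{h-1})}.$$
By flow conservation its edge masses are $N$. Repeatedly delete an edge whose remaining mass is below $m_0$, together with all trajectories through it. Each deletion removes mass less than $m_0$. The final measure $\nu'$ still has product form, and its edge masses satisfy
$$N'\ge(N-m)_+,\qquad N'(e)\ge m_0\ \text{ on surviving edges}. \tag{6}$$
The wrapper computes these by dynamic programming and keeps the replays that use only surviving edges. For such a trajectory, $f(\tau)=(f+g)(\tau)$ for all $g\in\mathcal G$, so Cauchy–Schwarz gives
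$$xx^\top\preceq(H/m_0)\,\mathcal I_{N'}. \tag{7}$$

**Unknown transitions.** Put $\mu(e)=N(s,a)P(s'\mid s,a)$. Apply Bernstein's inequality to the first $i$ transitions that the algorithm draws from each pair, for every $i\le K$. With probability at least $1-\delta/4$, at all times and edges,
$$|N(e)-\mu(e)|\le\sqrt{2\mu(e)\iota}+\iota .$$
This implies $\mu(e)\le2N(e)+4\iota$. Call $e$ *heavy* if $N(e)\ge m_0$. Heavy edges satisfy
$$|\mu(e)/N(e)-1|\le4\sqrt{\iota/m_0}\le\eta/(2H),$$
and all other edges satisfy $\mu(e)\le3m_0$. Multiplying along a path, the probability under $\widehat\pi$ of any trajectory or prefix of heavy edges is within a factor $1\pm\eta$ of its probability under $\nu/k$.

**Solvency.** Let $\Gamma$ be the Gram matrix of the kept replays, and let $\bar\Gamma$ be its conditional mean. Surviving edges are heavy, so Lemma 1 gives
$$\bar\Gamma\succeq(1+\varepsilon)(1-\eta)\,\mathcal I_{N'}\succeq\mathcal I_{N'}.$$
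By (7), each summand of $\Gamma$ is at most $(H/m_0)\bar\Gamma$. The matrix Chernoff bound (Tropp, 2012, Theorem 1.1), applied on the range of $\bar\Gamma$, gives $\Gamma\succeq(1-\eta)\bar\Gamma$ except with probability $d\exp(-\eta^2m_0/(2H))\le\delta/(8K)$. Therefore
$$\Gamma\succeq(1+\eta)\,\mathcal I_{N'} \tag{8}$$
at all deliveries, except with total probability $3\delta/8$. Now (6) and Proposition 2 prove the simulation claim in (a).

**Cost.** Trajectories consisting of heavy edges contribute at most $(1+\eta)N^\top c/k$ to the expected cost of one replay. The probability that the first non-heavy edge is $e=(s,a,s')$ is at most
$$(1+\eta)\frac{N(s)}k\cdot\frac{\mu(e)}{N(s)}\le\frac{3(1+\eta)m_0}k.$$
Sum over $e$ and multiply by $(1+\varepsilon)k$. Rounding up the number of replays adds at most $c_{\max}$. This proves (a).

For part (b), we use a residual sandwich estimate to fill the noise covariance up to a known level.

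**Lemma 2 (Smoothed deposits).** *Let $y_i=x_i^\top r^\star+\omega_i$, with fixed $x_i$ and independent noises as in (b). Suppose $x_ix_i^\top\preceq\lambda\Gamma$ for all $i$, where $\Gamma=\sum_ix_ix_i^\top$ and $\lambda\le1$. One can compute a random vector within total variation $O(\kappa d\sqrt\lambda\,\eta^{-3/2})$ of $\mathcal N(\Gamma r^\star,(1+\eta)\sigma^2\Gamma)$.*

*Proof.* Take $\sigma=1$ and work on the range of $\Gamma$. Put $z_i=\Gamma^{-1/2}x_i$, so that $\|z_i\|^2\le\lambda$ and $\sum_i\|z_i\|^2\le d$. The vector $S=\sum_iz_i\omega_i$ has covariance $\Sigma\preceq I$. The least-squares residuals are $\widehat\omega_i=\omega_i-z_i^\top S$.

Let $\widehat\Sigma$ be the Frobenius projection of $\sum_i\widehat\omega_i^2z_iz_i^\top$ onto $\{0\preceq\cdot\preceq I\}$. Output
$$\Gamma^{1/2}\Big(\sum_iz_iy_i+\zeta\Big),\qquad \zeta\sim\mathcal N\big(0,(1+\eta)I-\widehat\Sigma\big).$$
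Since $\mathbb E(z_i^\top S)^2\le\lambda$, we have $\mathbb E|\widehat\omega_i^2-\omega_i^2|\le3\sqrt\lambda$. Hence
$$\mathbb E\|\widehat\Sigma-\Sigma\|_F\le\sqrt{\kappa d\lambda}+3d\sqrt\lambda .$$
Centered Gaussians with covariances $\Sigma_1,\Sigma_2\succeq\eta I$ differ in total variation by at most $3\|\Sigma_1-\Sigma_2\|_F/(2\eta)$ (Devroye et al., 2018, Theorem 1.1). We may therefore replace $\widehat\Sigma$ by $\Sigma$ within the stated error.

Now $\zeta$ is independent of $S$ and has covariance at least $\eta I$. For any Borel set $E$, the function $w\mapsto\Pr(w+\zeta\in E)$ has third derivative $O(\eta^{-3/2}\|z\|^3)$ in each direction $z$. Replace the $\omega_i$ one at a time by Gaussians of equal variance. Taylor's theorem bounds the total change by
$$O\Big(\kappa\eta^{-3/2}\sum_i\|z_i\|^3\Big)=O(\kappa\eta^{-3/2}d\sqrt\lambda).$$
After these replacements, $S+\zeta\sim\mathcal N(0,(1+\eta)I)$. ∎

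**Part (b).** Whenever (8) holds, (7) allows Lemma 2 with $\lambda=H/m_0$. Deposit $\Gamma$ and the smoothed vector, both divided by $1+\eta$. If (8) fails, deposit nothing. Were the vector exactly Gaussian, this would be a valid deposit with matrix at least $\mathcal I_{N'}$. Replacing it by an exact Gaussian in each of the $B$ rounds changes the law of the run by $O(B\kappa d\sqrt{H/m_0}\,\eta^{-3/2})$. The stated increase in $m=dm_0$ makes this at most $\delta/4$.

**Part (c).** Let $\nu$ be $K$ times the true trajectory law, and delete rare edges as before. This deletion is used only in the analysis. Lemma 1, (7), and matrix Chernoff show that the full Gram matrix is at least $(1-\eta)\mathcal I_{N'}$, where $N'\ge(N^\nu-m)_+$. Bernstein's inequality gives $N\le(1+\eta)N^\nu+m_0$, so $(N-3m)_+\le(1+\eta)N'$. These events hold together with probability at least $1-\delta$. Since $(1+\eta)/(1-\eta)\le1+\varepsilon$, Proposition 2 applies. ∎

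### A.4 Proof of Theorem 2

**Cost.** The prefixes of the splices have expected total cost at most $n\,\mathbb E\sum_kc(\tau_k)$.

Let $a_j(s)$ be the expected cost of reference $j$ from $s$. Given the past, a splice switches at $s$ with $1/H$ times the probability that the algorithm's episode visits $s$. Reference $j$ has weight one half during epochs $j$ and $j+1$. The suffixes therefore have expected total cost at most
$$\frac nH\,\mathbb E\sum_s\Big[2c_{\max}+\sum_{j\ge1}\frac{2^j+2^{j+1}}2\,a_j(s)\Big],$$
where the inner sum covers the references defined during the run.

Its $j$th term is three times the sum of the expected continuation costs of the visits in epoch $j-1$. Over all visits to all states, these continuation costs have expected total at most $H\,\mathbb E\sum_kc(\tau_k)$. There are at most $d$ reachable inner states, which proves the cost bound.

**Median potentials.** Fix $f\in\mathbb R^d$. Let $\phi_j(s)$ be the smallest median of the sum of $f$ collected from $s$ under reference $j$. Set $\phi_j=0$ at $s_0$ and $s_H$. In the algorithm's episode $k$, let $s$ be the state after $h$ steps and $F_{k,h}$ the sum of $f$ so far. Define
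$$Y_{k,h}=\max_{j\in\{j_k(s)-1,\,j_k(s)\}}|F_{k,h}+\phi_j(s)|.$$

For $u>0$, put $U^\pm=\{\tau:\pm f(\tau)>u\}$. A prefix ending at $s$ with sum $F$ satisfies $F+\phi_j(s)>u$ exactly when reference $j$ completes it into $U^+$ with probability above $1/2$. It satisfies $F+\phi_j(s)<-u$ exactly when it is completed into $U^-$ with probability at least $1/2$.

This has two consequences. First, the events $\{Y_{k,h}>u\}$ depend on $(f,u)$ only through $(U^+,U^-)$. Second, given the past and the policy of episode $k$,
$$\Pr(|f(\text{splice})|>u)\ge\frac{\mu_k}4,\qquad\mu_k:=\frac1H\sum_{h=1}^H\Pr(Y_{k,h}>u). \tag{9}$$

**Uniform concentration.** There are at most $d^H$ trajectories, and halfspaces in $\mathbb R^d$ have VC dimension $d+1$. By Sauer's lemma there are at most $(d^H+1)^{2(d+1)}$ pairs $(U^+,U^-)$. Set
$$\iota=\log(2/\delta)+2(d+1)\log(d^H+1),\qquad m_1=\lceil17H\iota\rceil .$$

A variable $X\in[0,1]$ with mean $\mu$ has $\mathbb Ee^{X}\le e^{2\mu}$ and $\mathbb Ee^{-X}\le e^{-\mu/2}$. Let $T_u$ count the pairs $(k,h)$ so far with $Y_{k,h}>u$. Let $C_u$ count the splices so far with $|f(\tau)|>u$. Ville's inequality, (9), and a union bound show that, with probability at least $1-\delta$, for all $f$, $u$, and times,
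$$T_u/H\le2\sum_k\mu_k+\iota,\qquad C_u\ge\frac n8\sum_k\mu_k-\iota .$$
Hence $C_u\ge\frac n{16H}(T_u-m_1)_+$.

Integrate against $2u\,du$. The left side becomes $f^\top\Gamma f$, where $\Gamma$ is the Gram matrix of the splices. The integral of $(T_u-m_1)_+$ is the sum of the $Y_{k,h}^2$ with the $m_1$ largest removed. Call an episode *spoiled* if it contains a removed term. At most $m_1$ episodes are spoiled, and
$$\sum_{k\text{ unspoiled}}\sum_hY_{k,h}^2\le\frac{16H}n\,f^\top\Gamma f. \tag{10}$$

**One potential for all epochs.** Fix the current time. For a visited inner state $s$, let $J$ be the epoch of its latest visit and set $\phi(s)=\phi_{J-1}(s)$. Set $\phi=0$ elsewhere. Choose $j_0$ with $2m_1\le2^{j_0}<4m_1$. Call a visit *good* if it is unspoiled and its epoch is at least $j_0$.

Suppress $s$. Every visit in epoch $j$ satisfies $|\phi_j-\phi_{j-1}|\le2Y$. For $j_0\le j<J$, at least half of the $2^j$ visits are unspoiled, so
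$$2^j(\phi_j-\phi_{j-1})^2\le8\sum_{\text{unspoiled in epoch }j}Y^2 .$$
Telescoping, Minkowski's inequality, and $(\sum_{l\ge1}2^{-l/2})^2\le6$ give
$$\sum_{j=j_0}^{J-1}2^j(\phi_j-\phi)^2\le6\sum_{j=j_0}^{J-1}2^j(\phi_j-\phi_{j-1})^2 .$$
In epoch $J$ we have $(\phi_J-\phi)^2\le4Y^2$ directly. Thus the sum of $(\phi_j-\phi)^2$ over good visits to $s$ is at most $48$ times the sum of $Y^2$ over unspoiled visits to $s$.

Put $M_{k,h}=F_{k,h}+\phi(s)$. Regard unspoiled visits to $s_0$ and $s_H$ as good, noting that $M_{k,0}=0$ and $|M_{k,H}|=Y_{k,H}$. Since $(1+\sqrt{48})^2\le64$,
$$\sum_{\text{good}}M_{k,h}^2\le64\sum_{\text{unspoiled}}Y_{k,h}^2. \tag{11}$$

Let $g\in\mathcal G$ correspond to $\phi$. A traversal of $e$ at step $h$ of episode $k$ satisfies $(f+g)(e)=M_{k,h}-M_{k,h-1}$. If it is unspoiled and is not among the first $4m_1$ traversals of $e$, both of its endpoint visits are good. There are at least $(N(e)-5m_1)_+$ such traversals, and each visit is an endpoint of at most two traversals. By (10) and (11),
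$$\mathcal I_{(N-5m_1)_+}(f)\le4\sum_{\text{good}}M_{k,h}^2\le\frac{4096H}n\,f^\top\Gamma f .$$
Proposition 2, with $m=5m_1$, completes the proof. ∎

### A.5 Proof of Theorem 3

Let $J\ge2$ be even. We use deterministic MDPs with $R$ distinguished trajectories, called *rows*, and a family of *lines*. Each line is a path of $J$ edges, and it shares no edge with a row or another line. Exactly $JR$ lines are designated *candidates*. We need two properties.

1. Every trajectory contains at most $J$ line edges, and its edges on any one line are consecutive.
2. Every odd-numbered edge of a candidate, followed by a row edge, has the same endpoints as some row edge followed by an edge of another line.

**The information argument.** Give each line $\ell$ independent uniform signs $\theta_{\ell,1},\dots,\theta_{\ell,J/2}$. Its edges $2i-1$ and $2i$ have rewards $\Delta\theta_{\ell,i}$ and $-\Delta\theta_{\ell,i}$, where $\Delta=2\rho/\sqrt n$. All other rewards are zero. By property 1, a trajectory's return depends on at most two signs of each line and on at most $J$ signs overall.

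The algorithm first runs each row $n+m$ times. It then performs $R$ stages. In stage $t$ it draws a uniform candidate $\ell_t$. In both constructions below, the other line in property 2 is a single companion of $\ell_t$. The algorithm traverses each of these two lines $n+m$ times and requests labels. Thus $K=3R(n+m)$, and there are at most $R+1$ batches.

To guess $\theta_{\ell_t,i}$, the algorithm compares the two paths in property 2, averaging $n$ labels per edge. Shaping cancels from the difference. The difference is Gaussian with standard deviation $\Delta$ and mean $\Delta(\theta_{\ell_t,i}+\theta')$, where $\theta'$ is an independent uniform sign. Its sign is correct with probability $\frac12\Phi(2)+\frac14>0.73$, where $\Phi$ is the standard normal distribution function. Under the wrapper, the guess is therefore correct with probability at least $0.63$.

Condition on the chosen lines, and compare the laws of the run through stage $t$ under $\theta$ and under $\theta$ with this sign flipped. Their total variation distance is at least $1/4$ on average. Let $T_{t,i}$ count the aggregate labels obtained through stage $t$ whose mean depends on the sign. Each contributes $2\Delta^2/\sigma^2$ to the Kullback–Leibler divergence. Pinsker's and Jensen's inequalities give
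$$\mathbb ET_{t,i}\ge\frac{n\sigma^2}{64\rho^2}.$$

A label obtained during stage $t$ contributes at most $2$ to $\sum_iT_{t,i}$. An earlier label contributes at most $J/(JR)=1/R$ in expectation, because $\ell_t$ is drawn independently of it. Summing over stages,
$$\frac{RJ}2\cdot\frac{n\sigma^2}{64\rho^2}\le3\,\mathbb EQ .$$
Since $K\le6Rn$, some $\theta$ has expected exchange rate at least $J/2304$.

**Construction for (a).** We use strictly convex directions, following Hesse (2003). Let $q=J^3+1$ and $w_a=(a,a^2)\in\mathbb Z_q^2$ for $0\le a\le J$. The inner states are $(i,z)$ with $1\le i\le J+1$ and $z\in\mathbb Z_q^2$. Action $a$ leads to $(i+1,z+w_a)$. The source connects to every state of the first layer, and every state of the last layer connects to the sink. The horizon is $J+2$.

The $R=q^2$ rows repeat action $0$. The $JR$ lines $(z,a)$ start at $(1,z)$ and repeat an action $a\ge1$.

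Suppose actions $a_1,\dots,a_k$ join two states of the line $(z,a)$. Then $\sum_ja_j=ka$ and $\sum_ja_j^2=ka^2$ hold modulo $q$. All these numbers lie in $[0,q)$, so the equalities hold over the integers. Hence $\sum_j(a_j-a)^2=0$, which proves property 1. Exchanging the order of actions $a$ and $0$ proves property 2, with companion $(z-w_a,a)$.

**Construction for (b).** The inner states are $(i,z)$ with $1\le i\le(J+1)^2$ and $0\le z\le J$. Each step increases $i$ and either keeps $z$ or increases it by one. The source and sink are attached as before, so the horizon is $(J+1)^2+1$.

The $R=J+1$ rows keep $z$ constant. For $1\le u\le JR+1$, line $u$ visits the states $(u+z,z)$. The first $JR$ lines are candidates, and line $u+1$ is the companion of line $u$. Property 1 holds because $i-z$ never decreases and $z$ increases at most $J$ times. Property 2 follows by exchanging an upward step and a level step.

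In each case take the largest even $J$ allowed by $H$, and in (b) also by $J+2\le B$. Pad the horizon with zero-reward steps.

**Part (c).** Let the first step have two actions with a common successor and rewards $\theta\Delta$ and $-\theta\Delta$, where $\theta=\pm1$. All other rewards are zero. Up to a known sign, every aggregate label is a draw from $\mathcal N(\theta\Delta,\sigma^2)$. So $Q$ labels identify a uniform $\theta$ with probability at most $\Phi(\Delta\sqrt Q/\sigma)$.

An algorithm that plays each action $\lfloor K/2\rfloor$ times and compares the average labels succeeds with probability at least $\Phi(\Delta\sqrt{K-2m-1}/\rho)$. The first probability must be at least the second minus $\delta$. Taking $\Delta=\rho/\sqrt K$ proves the claim. ∎

### A.6 Proof of Theorem 4

The case $\mathcal R=\emptyset$ of the next lemma is the holding inequality of Anonymous (2026). We need it for chains restricted to avoid rare pairs, and we give a different proof.

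**Lemma 3.** *Let $s_1,\dots,s_T$ be a time-homogeneous Markov chain with holding probabilities at least $p$ and any initial law. Let $E$ be the event that it avoids a set $\mathcal R$. For every $f$,*
$$\mathbb E\Big[\Big(\sum_tf(s_t)\Big)^2\mathbf 1_E\Big]\ge p\,\mathbb E\Big[\sum_tf(s_t)^2\,\mathbf 1_E\Big].$$

*Proof.* Write the kernel as $pI+q\widetilde P$ with $q=1-p$. Draw a $\widetilde P$-chain $z_1,z_2,\dots$, and advance along it with probability $q$ at each step. Condition on $z$. Put $a_i=f(z_i)$, $S_l=\sum_{i\le l}a_i$, and $U_l=\sum_{i\le l}a_i^2$.

The chain uses exactly $l$ positions with probability $\pi_l=\binom{T-1}{l-1}q^{l-1}p^{T-l}$. The event $E$ is $\{l\le l^\ast\}$ for some $l^\ast\le T$ determined by $z$. Given $l$, the durations $(n_1,\dots,n_l)$ form a uniform composition of $T$, with
$$\mathbb En_i=\frac Tl,\qquad\mathbb En_i^2=\frac{T(2T+1-l)}{l(l+1)},\qquad\mathbb En_in_j=\frac{T(T+1)}{l(l+1)}\quad(i\ne j).$$

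Let $w_l=\pi_lT/l$ and $w_{T+1}=0$. Then $w_l(T-l)/(l+1)=(p/q)w_{l+1}$, and therefore
$$\pi_l\,\mathbb E\Big[\Big(\sum_in_ia_i\Big)^2\,\Big|\,l\Big]=w_l\frac{(T+1)S_l^2+(T-l)U_l}{l+1}=w_lS_l^2+\frac pq\,w_{l+1}(S_l^2+U_l).$$
Sum over $l\le l^\ast$ and drop the nonnegative term containing $w_{l^\ast+1}$. The left side of the lemma is at least
$$\sum_{l\le l^\ast}w_l\Big[S_l^2+\frac pqS_{l-1}^2+\frac pqU_{l-1}\Big].$$
Cauchy–Schwarz gives $S_l^2+(p/q)S_{l-1}^2\ge p(S_l-S_{l-1})^2=pa_l^2$. The sum is thus at least $p\sum_{l\le l^\ast}w_lU_l$, which is the right side. ∎

**Concentration.** We follow the matrix-exponential argument of Anonymous (2026), uniformly over sets $\mathcal R$ of pairs. Let $\tilde x_k$ be the count vector of block $k$ if that block avoids $\mathcal R$, and zero otherwise. Put $X_k=\tilde x_k\tilde x_k^\top$ and $D_k=\operatorname{diag}(\tilde x_k)$. Given the past, Lemma 3 yields $\mathbb EX_k\succeq p\,\mathbb ED_k$.

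Set $\eta=\varepsilon/2$ and $\Upsilon_k=(1-\eta)pD_k-X_k$. Since $D_k^2\preceq HD_k$ and $X_k^2\preceq H^2X_k$,
$$\mathbb E\Upsilon_k\preceq-\eta\,\mathbb EX_k,\qquad\mathbb E\Upsilon_k^2\preceq4H^2\,\mathbb EX_k,\qquad\|\Upsilon_k\|\le H^2 .$$
For $\vartheta=\eta/(4H^2)$, the bound $e^x\le1+x+x^2$ on $[-1,1]$ gives $\mathbb Ee^{\vartheta\Upsilon_k}\preceq I$. By Golden–Thompson, $\operatorname{tr}\exp(\vartheta\sum_k\Upsilon_k)$ is a supermartingale. Ville's inequality and a union bound give, with probability at least $1-\delta$, for all $\mathcal R$ and all times,
$$\sum_k\Upsilon_k\preceq\beta I_{\mathcal R^c},\qquad\beta=\frac{4H^2}\eta\log\frac{d\,2^d}\delta. \tag{12}$$
Here $I_{\mathcal R^c}$ projects onto the coordinates outside $\mathcal R$, which support the left side.

**Solvency.** Fix a time and let $m_1=\beta/(\eta p)$. Start from $\mathcal R=\emptyset$. Repeatedly add a pair that has fewer than $m_1$ visits in the completed blocks avoiding $\mathcal R$. Each addition discards fewer than $m_1$ blocks.

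The final counts $\widetilde N=\sum_k\tilde x_k$ are at least $m_1$ outside $\mathcal R$. They also satisfy $\widetilde N\ge(N-m)_+$ for $m=\lceil dHm_1\rceil+H$, even when $N$ includes the unfinished block. By (12), the deposited Gram matrix is at least
$$\sum_kX_k\succeq(1-\eta)p\operatorname{diag}(\widetilde N)-\beta I_{\mathcal R^c}\succeq(1-\varepsilon)p\operatorname{diag}\big((N-m)_+\big).$$
Proposition 2 applies with $\mathcal G=\{0\}$, since its proof does not use the layered structure.

**The converse.** Take two states, one action, holding probability exactly $p\le1/2$, and blocks of length $H$. Let $f=(1,-1)$ and $r^\star=\theta\Delta f$ for a uniform sign $\theta$. With $\gamma=2p-1\le0$, each block satisfies
$$\mathbb E(x^\top f)^2=\sum_{t,t'\le H}\gamma^{|t-t'|}=\frac{Hp}{1-p}-\frac{2\gamma(1-\gamma^H)}{(1-\gamma)^2}\le\frac{Hp}{1-p}+1 .$$
The function $x\mapsto\Phi(\sqrt x)$ is concave. By Jensen's inequality, $K$ aggregate labels identify $\theta$ with probability at most
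$$\Phi\Big(\frac\Delta\sigma\sqrt{K\big(Hp/(1-p)+1\big)}\Big).$$
Per-step feedback achieves at least $\Phi(\Delta\sqrt{KH-2m}/\rho)$. Taking $\Delta=\rho/\sqrt{KH}$ and letting $\delta\to0$ and $m/K\to0$ gives the stated bound. ∎
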